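# NOISE IN THE MOVING CENTER: NEAR-GLOBAL OPTIMALITY IN DISTRIBUTED NONCONVEX LEARNING WITH FEW COUPLING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient methods for nonconvex learning under affine coupling come with KKT guarantees, but on $n$ nodes a KKT point can miss the optimal value by order $n$. We show that adding Gaussian noise to the moving center of the DiSPART algorithm gives a global guarantee. Suppose the local objectives are smooth and strongly convex at long range, the $m$ affine constraints are linearly independent, the gradient noise has bounded variance, and the fixed directed network is mixing. At temperature $T\le1/2$ and with small stepsizes, the last iterate is nearly feasible. Its projection onto the constraints is, in expectation, within $\mathcal O(m+dT\log(1/T))$ of the global optimum, where $d$ is the total dimension. The iteration count is $e^{\mathcal O(1/T)}$ times a polynomial in the coupling, network and noise parameters and a logarithm of the initial error. The constant in the exponent does not depend on $n$, $m$ or $d$. Each iteration uses one stochastic gradient per node and one communication round. The proof rests on a dynamical counterpart of the Shapley–Folkman bound. The term $\mathcal O(m)$ has the optimal worst-case order unless P = NP. For a family of random couplings, it is also the level at which deep local minima appear.

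## 1 INTRODUCTION

In resource sharing and feature-partitioned learning, participants own different variables that are tied together by linear relations. The resulting problem is

$$\min_{x_1,\dots,x_n} f(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=b,\tag{1}$$

where $x_i\in\mathbb R^{d_i}$, $A_i\in\mathbb R^{m\times d_i}$, and each $f_i$ is smooth and nonconvex. Anonymous (2027) introduced DiSPART, a single-loop stochastic primal–dual method for (1) over directed networks, and proved an $\mathcal O(K^{-1/2})$ rate for its average squared KKT residual. That leaves the quality of the solution open. Even with one constraint, a strict local minimizer can have a constant optimality gap per node (Section 5).

Two lines of work offer global guarantees. The first injects noise into gradient steps. Distributed annealing converges asymptotically for consensus problems (Swenson et al., 2019), and general finite-time bounds for Langevin dynamics are exponential in the total dimension (Raginsky et al., 2017). Mean-field analyses avoid this dependence when the interaction is smooth and convex (Chen et al., 2022; Nitanda, 2024). Their error terms grow with the curvature of the interaction, which is infinite for an exact constraint. Primal–dual Langevin sampling enforces constraints in expectation (Chamon et al., 2024).

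The second line uses the Shapley–Folkman lemma, which bounds the duality gap of separable problems by $\mathcal O(m)$ (Aubin & Ekeland, 1976). Under smoothness and further regularity, the gap even vanishes as $n\to\infty$ with $m$ fixed (Dey & Xu, 2026). The associated algorithms use convex envelopes or global minimization of each local problem, followed by a coordinated recovery step (Udell & Boyd, 2016; Dubois-Taine et al., 2026).

We show that noisy local gradient steps reach the same $\mathcal O(m)$ accuracy, up to a thermal error, without these operations. Table 1 compares the guarantees.

**Table 1: Representative guarantees.**

| Method | Local oracle | Coupling | Communication | Guarantee |
|---|---|---|---|---|
| Anonymous (2027) | Stochastic gradient | Affine | Directed | KKT residual |
| Swenson et al. (2019) | Stochastic gradient | Consensus | Undirected | Global, asymptotic |
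| Raginsky et al. (2017) | Stochastic gradient | None | Centralized | Near-global, time exponential in $d$ |
| Dubois-Taine et al. (2026) | Global minimization | Affine | Coordinator | Shapley–Folkman accuracy |
| Theorem 1 | Stochastic gradient | Affine | Directed | Gap $\mathcal O(m+dT\log\frac1T)$, time $e^{\mathcal O(1/T)}\cdot\mathrm{poly}$ |

*Notes.* Each row holds under the assumptions of its source. When local global minimization is affordable, duality-based methods have a much better dependence on accuracy than Theorem 1.

Several ideas in the analysis are borrowed. The moving center and its proximal interpretation follow Zhang & Luo (2022), and Langevin steps on a Moreau envelope appear in Pereyra (2016). Applying a one-particle inequality to conditional laws follows Chen et al. (2022). Liu et al. (2024) showed, in discrete problems, that a Markov chain can optimize long before it mixes. The new ingredient is Lemma 1: once the center absorbs the constraint, the total cost of the coupling to single-node moves is $\mathcal O(m)$, for every full-row-rank matrix $A$.

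**Contributions.** The first two results require smoothness and long-range convexity of the local objectives.

- **Global guarantee.** We bound the optimality gap of the projected last iterate of DiSPART with center noise, over unbalanced directed networks (Theorem 1).
- **Landscape inequality.** We show that a nearly stationary distribution of centers is nearly globally optimal (Theorem 2). From any feasible point, an $\mathcal O(m)$ gap can be reached across barriers of bounded height (Corollary 3).
- **Matching limits.** A gap of $cm$, for a small constant $c$, is NP-hard to attain. For a family of random couplings, barriers at that level have height $\Omega(n)$ when $m/n$ is fixed (Theorem 3).

## 2 PROBLEM SETUP

**Notation.** Write $d:=\sum_id_i$, $A:=[A_1,\dots,A_n]$, $r(x):=Ax-b$ and $\mathcal X:=\{x:Ax=b\}$. Set $A_0:=\|A\|$, $A_{\max}:=\max_i\|A_i\|$ and $\sigma_A:=\sigma_{\min}(A)$. Node $i$ holds $A_i$ and $b_i$, where $\sum_ib_i=b$. Norms are Euclidean or spectral, and $\nabla_i$ is the gradient in block $i$.

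**Communication topology.** The nodes use a nonnegative column-stochastic matrix $W=[w_{ij}]$ supported on a fixed directed graph. Its Perron vector $\pi>0$ satisfies $W\pi=\pi$ and $\mathbf 1^\top\pi=1$. With $\Pi:=\mathrm{diag}(\pi)$, the network parameters of Liang et al. (2025) are

$$\kappa_\pi:=\pi_{\max}/\pi_{\min},\qquad\beta_\pi:=\|\Pi^{-1/2}(W-\pi\mathbf 1^\top)\Pi^{1/2}\|.$$

**Assumption 1 (Smoothness).** *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2 (Constraint regularity).** *The matrix $A$ has rank $m\ge1$.*

**Assumption 3 (Network mixing).** $\beta_\pi<1$.

**Assumption 4 (Stochastic oracle).** *Given the past, the gradient sample $g_i^k$ has mean $\nabla f_i(x_i^k)$ and variance at most $\sigma_i^2$. We write $\sigma^2:=\sum_i\sigma_i^2$.*

These conditions are those of Anonymous (2027). We add one that confines the nonconvexity of each node to a bounded length scale (cf. Eberle, 2016).

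**Assumption 5 (Long-range convexity).** *There are $a\in(0,L]$ and $R>0$ such that, for every $i$,*

$$\langle\nabla f_i(u)-\nabla f_i(u'),u-u'\rangle\ge a\|u-u'\|^2\qquad\text{whenever }\|u-u'\|\ge R.$$

For example, any smooth loss with gradient norm at most $G$, plus the weight decay $a\|u\|^2$, satisfies this with $R=2G/a$. Each node may have many local minima. Assumption 5 ensures that (1) has a global minimizer $x^*$, whose value we denote by $f_*$.

## 3 DISPART WITH CENTER NOISE

Algorithm 1 is DiSPART with momentum parameter one and a randomly perturbed center. The vectors $\zeta_i^k$ are fresh independent standard Gaussians.

**Algorithm 1** (parameters $\alpha,\tau,\gamma,T>0$, $\rho\ge0$, $\omega>L$)

Choose deterministic $x_i^0$. Set $z_i^0=x_i^0+\zeta_i^0$, $v_i^0=1$, $s_i^0=n(A_ix_i^0-b_i)$ and $\ell_i^0=0$. For $k=0,\dots,K-1$, each node performs three steps.

1. Draw $g_i^k$ and update the primal block:
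$$x_i^{k+1}=x_i^k-\alpha\big[g_i^k+A_i^\top(\ell_i^k+\rho s_i^k)/v_i^k+\omega(x_i^k-z_i^k)\big].$$
2. Perform one push–sum exchange:
$$v_i^{k+1}=\sum_jw_{ij}v_j^k,\qquad s_i^{k+1}=\sum_jw_{ij}\big[s_j^k+nA_j(x_j^{k+1}-x_j^k)\big],$$
$$\ell_i^{k+1}=\sum_jw_{ij}\ell_j^k+\tau s_i^{k+1}.$$
3. Move and perturb the center:
$$z_i^{k+1}=z_i^k+\gamma(x_i^{k+1}-z_i^k)+\sqrt{2\gamma T/\omega}\;\zeta_i^{k+1}.$$

The center is unconstrained, so nodes can perturb it independently. Its motion is governed by the constrained Moreau envelope

$$M(z):=\min_{x\in\mathcal X}\Big\{f(x)+\frac\omega2\|x-z\|^2\Big\}.$$

The inner problem is strongly convex. Its minimizer $X(z)$ and multiplier $\Lambda(z)$ satisfy

$$\nabla M(z)=\omega(z-X(z))=\nabla f(X(z))+A^\top\Lambda(z).\tag{2}$$

The map $X$ is $\omega/(\omega-L)$-Lipschitz, so $M$ is $L_M$-smooth with $L_M:=\omega+\omega^2/(\omega-L)$. Moreover, $f(X(z))\le M(z)$ and $\min M=M(x^*)=f_*$.

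When the center moves slowly, steps 1 and 2 track $(X(z),\Lambda(z))$. Step 3 is then an approximate Langevin step on $M$ at temperature $T$.

## 4 CONVERGENCE GUARANTEES

From now on, $C$ and $c$ denote positive constants that depend only on $L,a,R,\omega$.

**Convergence measure.** Let $\hat x^K$ be the Euclidean projection of $x^K$ onto $\mathcal X$. We bound the gap $f(\hat x^K)-f_*$ and the distance $\|x^K-\hat x^K\|$. The algorithm does not compute this projection.

**Coupling effects.** Let $P:=A^\top(AA^\top)^{-1}A$, with diagonal blocks $P_{ii}$. The attainable accuracy depends on

$$\nu_A:=\sum_{i=1}^n\|P_{ii}\|\le\min\{m,n\},$$

where the bound follows from $\operatorname{tr}P=m$ and $\|P\|=1$. This quantity depends only on the row space of $A$. The running time depends on

$$\Theta:=2+\rho+\sqrt nA_{\max}+\sigma_A^{-1}+\kappa_\pi+(1-\beta_\pi)^{-1}$$

and, logarithmically, on the initial error

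$$D_0:=2+\frac1d\Big(\|x^0-x^*\|^2+\|\nabla f(x^*)\|^2+n\sum_i\|A_ix_i^0-b_i\|^2\Big).$$

**Theorem 1 (Global guarantee).** *Suppose Assumptions 1–5 hold, and fix $\omega>L$ and $\rho\ge0$. There is a constant $C$ with the following property. Let $0<\delta\le T\le1/2$, and run Algorithm 1 with*

$$\alpha\le\frac{\delta\,\Theta^{-C}e^{-C/T}}{1+\sigma^2/d},\qquad\tau=\alpha,\qquad\gamma=\omega\alpha^3.\tag{3}$$

*Then, for every $K\ge e^{C/T}\alpha^{-3}\log(\Theta D_0/\delta)$,*

$$\mathbb Ef(\hat x^K)-f_*\le C\Big[\underbrace{\nu_A}_{\text{coupling}}+\underbrace{dT\log(1/T)}_{\text{thermal error}}\Big],\qquad\mathbb E\|x^K-\hat x^K\|^2\le\delta d.$$

The network, the conditioning of $A$ and the gradient noise affect only the running time, and do so polynomially. We have not optimized these polynomials. The factor $e^{C/T}$ has the form of the time a single node needs to cross a barrier, although the coupled problem can have exponentially many local minima.

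Theorem 1 follows from an inequality that does not involve the algorithm. Call a density *regular* if it is smooth and positive, with finite second moment and finite Fisher information. For a density $p$ on $\mathbb R^d$, define the free energy and its dissipation by

$$\mathcal E(p):=\mathbb E_pM-f_*+T\Big(\int p\log p+C_0d\Big),\qquad\mathcal I(p):=\mathbb E_p\|\nabla M+T\nabla\log p\|^2.$$

The normalizing constant $C_0$ is fixed in Appendix B.

**Theorem 2 (Landscape inequality).** *Under Assumptions 1, 2 and 5, for every $T\in(0,1/2]$ and every regular density $p$,*

$$\tfrac12(\mathbb E_pM-f_*)\le\mathcal E(p)\le C\big[\nu_A+dT\log(1/T)\big]+e^{C/T}\mathcal I(p).$$

Langevin dynamics on $M$ decreases $\mathcal E$ at rate $\mathcal I$. Theorem 2 therefore forces exponential decay down to the stated level, whether or not the dynamics has mixed.

**Corollary 1 (Few constraints).** *Under Assumptions 1–5, let $\bar d:=d/n$ and $\varepsilon\in(0,1)$. For suitable parameters, Algorithm 1 attains*

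$$\frac{\mathbb Ef(\hat x^K)-f_*}{n}\le C\frac{\nu_A}n+\varepsilon\le C\frac mn+\varepsilon,\qquad\frac{\mathbb E\|x^K-\hat x^K\|^2}{n}\le\varepsilon$$

*with*

$$K\le\Theta^C\Big(1+\frac{\sigma^2}d\Big)^3\exp\Big(C\,\frac{\bar d}{\varepsilon}\log\frac{2\bar d}{\varepsilon}\Big)\log D_0.$$

The exponent involves only the average *local* dimension. The number of constraints may be a small constant fraction of the number of nodes.

**Corollary 2 (Resource sharing).** *In Corollary 1, let $A_i=I_m/\sqrt n$ for all $i$. Then $\nu_A=1$ and $\Theta=4+\rho+\kappa_\pi+(1-\beta_\pi)^{-1}$. The gap per node is at most $C/n+\varepsilon$, and the bound on $K$ depends on $n$ only through $\kappa_\pi$, $\beta_\pi$, $\sigma^2/d$ and $D_0$.*

Consensus constraints lie at the other extreme. There $\nu_A=n-1$, and our bound gives only a constant gap per node.

**Corollary 3 (Shallow barriers).** *Under Assumptions 1, 2 and 5, every $x\in\mathcal X$ is joined to a point with $f\le f_*+C\nu_A$ by a continuous path in $\mathcal X$ on which $f\le f(x)+C$.*

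Appendices A–D contain the proofs.

## 5 LIMITS OF THE GUARANTEE

The examples below have scalar blocks, so $\nu_A=m$. They use the double well

$$\varphi(u):=\begin{cases}\frac12(|u|-1)^2,&|u|\ge\frac12,\\[2pt]\frac14-\frac12u^2,&|u|\le\frac12,\end{cases}$$

and a fixed smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[0,\infty)$. For $\theta\in[0,1]$, the function $\varphi+\theta\chi$ satisfies Assumptions 1 and 5 with absolute constants.

**Without noise.** Take $f_i=\varphi+\chi$ and one constraint with $A\mathbf 1=0$ and $b_i=A_i$. Both $\mathbf 1$ and $-\mathbf 1$ are feasible, and $\mathbf 1$ is a strict local minimizer with gap $n$. DiSPART with exact gradients never leaves it, although $\nu_A=1$.

**Below the coupling term.** The order $\nu_A$ cannot be improved in general, even when the coupling is random.

**Theorem 3 (Matching limits).**

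*(a) Let $m\le n/2$, and suppose $k:=\lfloor m/(200\log(en/m))\rfloor\ge1$. Let the rows of $A$ span a uniformly random $m$-dimensional subspace of $\mathbf 1^\perp$, and take $b=0$ and $f_i=\varphi+\frac m{8n}\chi$. Then $\mathbf 1$ is a strict local minimizer with gap $m/8$. With probability at least $1-e^{-m/25}$, every feasible path from $\mathbf 1$ to a point with gap at most $m/16$ passes through a point where $f\ge f(\mathbf 1)+mk/(8n)$.*

*(b) There are absolute constants $L,a,R,c$ for which finding $x\in\mathcal X$ with $f(x)-f_*\le c\nu_A$ is NP-hard under Assumptions 1, 2 and 5. This remains true when $m/n$ is required to be below any fixed positive constant.*

Part (b) is a worst-case statement. It does not say that Algorithm 1 is the most accurate efficient method for each individual $A$. The proof is in Appendix E.

## 6 CONCLUSION

For smooth local objectives that are convex at long range, affine coupling creates deep traps only within $\mathcal O(\nu_A)$ of the optimal value. Noise in the moving center carries a single-loop distributed gradient method down to that level, up to a thermal error. Extending the guarantee to nonconvex coupling constraints remains open.

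## REFERENCES

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

Anonymous. Distributed nonconvex learning under coupling constraints over directed networks. ICLR submission, 2027.

J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1976.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

M. Bebendorf. A note on the Poincaré inequality for convex domains. *Zeitschrift für Analysis und ihre Anwendungen*, 2003.

E. A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 1991.

L. F. O. Chamon, M. R. Karimi, and A. Korba. Constrained sampling with primal-dual Langevin Monte Carlo. *NeurIPS*, 2024.

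F. Chen, Z. Ren, and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

S. S. Dey and J. Xu. Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective. arXiv:2601.19003, 2026.

B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, and F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637, 2026.

A. Eberle. Reflection couplings and contraction rates for diffusions. *Probability Theory and Related Fields*, 2016.

L. Liang, X. Huang, R. Xin, and K. Yuan. Understanding the influence of digraphs on decentralized optimization. *SIAM Journal on Optimization*, 2025.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

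A. Nitanda. Improved particle approximation error for mean field neural networks. *NeurIPS*, 2024.

M. Pereyra. Proximal Markov chain Monte Carlo algorithms. *Statistics and Computing*, 2016.

G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, 2019.

M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*, 2017.

B. Swenson, S. Kar, H. V. Poor, and J. M. F. Moura. Annealing for distributed global optimization. arXiv:1903.07258, 2019.

M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, 2016.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. *SIAM Journal on Optimization*, 2022.

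## A GEOMETRY OF THE ENVELOPE

Let $\Delta_i(z):=M(z)-\inf_hM(z+h)$, where $h$ ranges over vectors supported on block $i$. This is the largest gain that node $i$ can obtain by moving its own center. Taking a gradient step in block $i$ shows that

$$\|\nabla_iM(z)\|^2\le2L_M\Delta_i(z).\tag{4}$$

**Lemma 1 (Single-node gains control the global gap).** *There is a constant $C_1$, depending only on $L,a,R,\omega$, such that for every $z$,*

$$M(z)-f_*\le C_1\Big(\nu_A+\sum_i\Delta_i(z)\Big).$$

*Proof.* Write $x=X(z)$, $\lambda=\Lambda(z)$ and $G=\nabla M(z)$. The local Lagrangian $\psi_i(u):=f_i(u)+\langle\lambda,A_iu\rangle$ is coercive by Assumption 5. Let $u_i$ be a global minimizer of $\psi_i$, and put $e_i:=\psi_i(x_i)-\psi_i(u_i)$. Since $x$ and $x^*$ are both feasible,

$$f(x)-f_*=\sum_i\big[\psi_i(x_i)-\psi_i(x_i^*)\big]\le\sum_ie_i.\tag{5}$$

Fix $i$. Let $h\in\mathbb R^d$ equal $u_i-x_i$ on block $i$ and zero elsewhere. By (2), $\nabla\psi_i(x_i)=G_i$, while $\nabla\psi_i(u_i)=0$. Assumption 5 therefore gives $\|h\|\le R+\|G_i\|/a$.

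Define

$$J(x',z'):=f(x')+\langle\lambda,Ax'-b\rangle+\frac\omega2\|x'-z'\|^2.$$

Then $J(x,z)=M(z)$ and $\nabla_{x'}J(x,z)=0$. Shifting both arguments by $h$ changes only block $i$ and leaves the quadratic term fixed. Hence $J(x+h,z+h)=M(z)-e_i$, and $\nabla_{x'}J(x+h,z+h)$ equals $-G_i$ on block $i$ and zero elsewhere.

The point $x+h-Ph$ is feasible, and $\|Ph\|^2\le\|P_{ii}\|\,\|h\|^2$. Since $J$ is $(L+\omega)$-smooth in $x'$,

$$M(z+h)\le J(x+h-Ph,z+h)\le M(z)-e_i+\|P_{ii}\|\Big(\|G_i\|\,\|h\|+\frac{L+\omega}2\|h\|^2\Big).$$

Thus $e_i\le\Delta_i(z)+C\|P_{ii}\|+C\|G_i\|^2$. Sum over $i$, and use (4), (5) and $M(z)=f(x)+\|G\|^2/(2\omega)$. ∎

**Lemma 2 (Long-range convexity is inherited blockwise).** *Let $R_0:=2R\sqrt{1+L/a}$. If $h$ is supported on $j$ blocks and $\|h\|\ge R_0\sqrt j$, then for every $z$,*

$$\langle\nabla M(z+h)-\nabla M(z),h\rangle\ge\frac a4\|h\|^2.$$

*Proof.* Let $x=X(z)$ and $u=X(z+h)-x$, so that $Au=0$. By (2), the difference of gradients is $\omega(h-u)$. Split $h=(h-u)+u$ and use the second expression in (2) on the part $u$. The inner product becomes

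$$\sum_i\Big[\omega\|h_i-u_i\|^2+\langle\nabla f_i(x_i+u_i)-\nabla f_i(x_i),u_i\rangle\Big].$$

A block with $h_i=0$ contributes at least $(\omega-L)\|u_i\|^2\ge0$. By Assumptions 1 and 5, every other block contributes at least

$$\omega\|h_i-u_i\|^2+a\|u_i\|^2-(a+L)R^2\ge\frac a2\|h_i\|^2-\frac a4R_0^2.$$

Summing proves the claim. ∎

## B PROOF OF THEOREM 2

Let $V$ be $L_M$-smooth on $\mathbb R^k$, and let $p$ be regular. Integration by parts gives $\mathbb E_p\langle\nabla V,\nabla\log p\rangle\ge-kL_M$. With $\mathcal I_V(p):=\mathbb E_p\|\nabla V+T\nabla\log p\|^2$, it follows that

$$\mathbb E_p\|\nabla V\|^2+T^2\,\mathbb E_p\|\nabla\log p\|^2\le\mathcal I_V(p)+2kL_MT.\tag{6}$$

**Lemma 3 (One node).** *Suppose also that $V\ge V(0)=0$ and that $\langle\nabla V(u),u\rangle\ge\frac a4\|u\|^2$ for $\|u\|\ge R_0$. Then, for $T\le1/2$,*

$$\mathbb E_pV\le CkT\log(1/T)+e^{C/T}\mathcal I_V(p).$$

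*Proof.* Let $\mathbb B$ be the ball of radius $R_0$ about the origin. Outside $\mathbb B$, we have $V(u)\le L_M\|u\|^2/2\le C\|\nabla V(u)\|^2$. By (6), this region contributes at most $C(\mathcal I_V(p)+kT)$.

On $\mathbb B$, we have $0\le V\le H:=L_MR_0^2/2$. Let $q:=e^{-V/T}/Z$ be the normalized Gibbs density on $\mathbb B$, and put $g:=\sqrt{p/q}$. Then

$$\mathbb E_qg^2\le1,\qquad\mathbb E_q\|\nabla g\|^2\le\mathcal I_V(p)/(4T^2).$$

The uniform law on a convex body has Poincaré constant at most its squared diameter, in every dimension (Bebendorf, 2003). The density $q$ varies by a factor of at most $e^{H/T}$, so

$$\operatorname{Var}_qg\le4R_0^2e^{H/T}\,\mathbb E_q\|\nabla g\|^2.$$

Splitting $g$ into its mean and its fluctuation gives

$$\int_{\mathbb B}Vp=\mathbb E_q[Vg^2]\le2\,\mathbb E_qV+2H\operatorname{Var}_qg\le2\,\mathbb E_qV+e^{C/T}\mathcal I_V(p).$$

The entropy of $q$ is at most $\log\operatorname{vol}\mathbb B$, so $\mathbb E_qV\le T\log(\operatorname{vol}\mathbb B/Z)$. On $\sqrt T\,\mathbb B$ we have $V\le TH$, and hence $Z\ge T^{k/2}e^{-H}\operatorname{vol}\mathbb B$. Therefore $\mathbb E_qV\le\frac k2T\log(1/T)+HT$. ∎

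**Upper bound.** Fix $i$ and condition on all other blocks of $z\sim p$. Consider $M$ as a function of $z_i$, centered at a minimizer and with its minimum subtracted. This function equals $\Delta_i(z)$, and it satisfies the hypotheses of Lemma 3 by Lemma 2 with $j=1$.

The conditional density is regular for almost every conditioning, and its logarithmic gradient is $\nabla_i\log p$. Averaging Lemma 3 yields

$$\mathbb E_p\Delta_i\le Cd_iT\log(1/T)+e^{C/T}\,\mathbb E_p\|\nabla_iM+T\nabla_i\log p\|^2.$$

The last expectations sum exactly to $\mathcal I(p)$. By Lemma 1,

$$\mathbb E_pM-f_*\le C\big[\nu_A+dT\log(1/T)\big]+e^{C/T}\mathcal I(p).\tag{7}$$

The Euclidean logarithmic Sobolev inequality (Carlen, 1991) states that, for every $s>0$,

$$\int p\log p\le\frac s2\,\mathbb E_p\|\nabla\log p\|^2-\frac d2\log(2\pi e^2s).$$

Take $s=T$ and apply (6) with $V=M$. This gives $T\int p\log p\le\frac12\mathcal I(p)+CdT\log(1/T)$. Adding (7) proves the upper bound.

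**Lower bound.** Apply Lemma 2 with $j=n$ and integrate along rays from $x^*$. This gives

$$M(z)-f_*\ge\frac a8\big(\|z-x^*\|^2-nR_0^2\big).$$

Hence $\log\int e^{-(M-f_*)}\le C_0d$ for a constant $C_0>0$ depending only on $L,a,R$. Nonnegativity of relative entropy gives $\int p\log p+C_0d\ge-(\mathbb E_pM-f_*)$. Therefore $\mathcal E(p)\ge(1-T)(\mathbb E_pM-f_*)$. ∎

## C PROOF OF THEOREM 1

In this appendix, $B$ denotes a quantity of the form $\Theta^C$, whose exponent may increase from line to line. Every smallness condition on $\alpha$ below follows from (3) once its constant is large enough. Note that $A_0\le\sqrt nA_{\max}\le\Theta$.

Put $h:=\gamma/\omega=\alpha^3$ and $\upsilon:=\alpha(\sigma^2+d)$. Write the upper bound of Theorem 2 as

$$\tfrac12\mathcal I(p)\ge c_T\big(\mathcal E(p)-\mathcal D\big),\qquad c_T:=\tfrac12e^{-C/T},\quad\mathcal D:=C\big[\nu_A+dT\log(1/T)\big].\tag{8}$$

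Let $p_k$ be the law of $z^k$. It is regular, being a Gaussian convolution of a law with finite second moment. Set $F_k:=(\mathcal E(p_k)-\mathcal D)_+$. Since $\mathcal D\le Cd$, smoothness and the lower bound of Theorem 2 give

$$\mathbb E\|\nabla M(z^k)\|^2\le4L_M\mathcal E(p_k)\le C(F_k+d).\tag{9}$$

### C.1 Network errors

Let $\bar\lambda^k:=\frac1n\sum_i\ell_i^k$, $\Delta x:=x^{k+1}-x^k$, $\mathcal A:=\mathrm{blkdiag}(A_i)$ and $W_m:=W\otimes I_m$. Column stochasticity gives

$$\frac1n\sum_is_i^k=r(x^k),\qquad\bar\lambda^{k+1}=\bar\lambda^k+\alpha\,r(x^{k+1}).$$

The entrywise inequalities $\pi/\pi_{\max}\le v^k\le\pi/\pi_{\min}$ hold initially and are preserved by $W$. Hence $\kappa_\pi^{-1}\le v_i^k\le\kappa_\pi$.

The errors $\tilde s^k:=s^k-v^k\otimes r(x^k)$ and $\tilde\ell^k:=\ell^k-v^k\otimes\bar\lambda^k$ satisfy

$$\tilde s^{k+1}=W_m\big[\tilde s^k+n\mathcal A\Delta x-v^k\otimes A\Delta x\big],\qquad\tilde\ell^{k+1}=W_m\tilde\ell^k+\alpha\tilde s^{k+1}.$$

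In both recursions, $W_m$ acts on a vector whose blocks sum to zero. It contracts such vectors by $\beta_\pi$ in the norm $\|u\|_\pi^2:=\sum_i\|u_i\|^2/(n^2\pi_i)$. This squared norm is within a factor $\kappa_\pi$ of $\|u\|^2/n$.

Set $N_k:=\|\tilde\ell^k\|_\pi+2\|\tilde s^k\|_\pi$. For $\alpha\le1-\beta_\pi$, we obtain $N_{k+1}\le\frac{1+\beta_\pi}2N_k+B\|\Delta x\|$, and hence

$$N_{k+1}^2\le\frac{1+\beta_\pi}2N_k^2+B\|\Delta x\|^2.\tag{10}$$

The error entering the primal step has blocks $e_i:=A_i^\top(\tilde\ell_i^k+\rho\tilde s_i^k)/v_i^k$ and satisfies $\|e\|\le BN_k$.

### C.2 Tracking the proximal solution

Let $y=(\tilde x,\tilde\lambda):=(x^k-X(z^k),\,\bar\lambda^k-\Lambda(z^k))$ and $w:=g^k-\nabla f(x^k)$. By (2),

$$\Delta x=-\alpha\big(G+A^\top\tilde\lambda+e+w\big),\qquad G:=\nabla f(x^k)-\nabla f(X(z^k))+\omega\tilde x+\rho A^\top A\tilde x.$$

Here $\langle G,\tilde x\rangle\ge\mu\|\tilde x\|^2$ and $\|G\|\le L'\|\tilde x\|$, where $\mu:=\omega-L$ and $L':=L+\omega+\rho A_0^2$.

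As in Qu & Li (2019), we use a norm with a cross term:

$$\|y\|_*^2:=\|\tilde x\|^2+\|\tilde\lambda\|^2+2\epsilon\langle A\tilde x,\tilde\lambda\rangle,\qquad\epsilon:=\min\Big\{\frac1{2A_0},\frac\mu{2A_0^2+L'^2}\Big\}.$$

Then $\frac12\|y\|^2\le\|y\|_*^2\le\frac32\|y\|^2$. For the drift $\Phi:=(-G-A^\top\tilde\lambda,\,A\tilde x)$,

$$\begin{aligned}2\langle y,\Phi\rangle_*&=-2\langle G,\tilde x\rangle+2\epsilon\big(\|A\tilde x\|^2-\langle G,A^\top\tilde\lambda\rangle-\|A^\top\tilde\lambda\|^2\big)\\&\le-\mu\|\tilde x\|^2-\epsilon\sigma_A^2\|\tilde\lambda\|^2\le-2\theta_0\|y\|_*^2,\end{aligned}$$

with $\theta_0=\Theta^{-C}$.

Define $U_k:=\mathbb E[\|y\|_*^2+N_k^2]$, so that $\mathbb E\|\Delta x\|^2\le B\alpha^2(U_k+\sigma^2)$. Before the center moves, the new error is

$$y^+:=\big(x^{k+1}-X(z^k),\,\bar\lambda^{k+1}-\Lambda(z^k)\big)=y+\alpha\Phi-\alpha(e+w,0)+\alpha(0,A\Delta x).$$

Expand $\|y^+\|_*^2$. The term $\langle y,(w,0)\rangle_*$ has mean zero. Young's inequality on the other cross terms gives

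$$\mathbb E\|y^+\|_*^2\le(1-\theta_0\alpha)\,\mathbb E\|y\|_*^2+B\alpha\,\mathbb EN_k^2+B\alpha^2(U_k+\sigma^2).$$

Add (10). For small $\alpha$ and some $\theta=\Theta^{-C}$,

$$U^+:=\mathbb E\big[\|y^+\|_*^2+N_{k+1}^2\big]\le(1-4\theta\alpha)U_k+B\alpha^2\sigma^2.\tag{11}$$

The center update reads

$$z^{k+1}=z^k-hD+\sqrt{2hT}\,\zeta^{k+1},\qquad D:=\nabla M(z^k)-\omega\big(x^{k+1}-X(z^k)\big).$$

Interpolate it by $z_t:=z^k-tD+\sqrt{2T}\,\mathsf B_t$ for $t\in[0,h]$, where $\mathsf B$ is a fresh Brownian motion. By (9),

$$\mathbb E\|z_t-z^k\|^2\le Ch^2(F_k+U^+)+Chd.\tag{12}$$

The maps $X$ and $\Lambda$ are $B$-Lipschitz by (2). Young's inequality therefore gives

$$U_{k+1}\le(1+\theta\alpha)U^++\frac B\alpha\,\mathbb E\|z^{k+1}-z^k\|^2.$$

Insert (11) and (12), and use $h=\alpha^3$:

$$U_{k+1}\le(1-\theta\alpha)U_k+B\alpha\big(\upsilon+\alpha^4F_k\big).\tag{13}$$

### C.3 Decay of the free energy

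We use the interpolation identity of Vempala & Wibisono (2019), with an inexact drift as in Balasubramanian et al. (2022). The density $q_t$ of $z_t$ is regular and solves

$$\partial_tq_t=\nabla\cdot\big(q_t\,\mathbb E[D\mid z_t=\cdot\,]+T\nabla q_t\big).$$

Consequently,

$$\begin{aligned}\frac d{dt}\mathcal E(q_t)&=-\mathcal I(q_t)+\mathbb E\big\langle\nabla M(z_t)+T\nabla\log q_t(z_t),\,\nabla M(z_t)-D\big\rangle\\&\le-\tfrac12\mathcal I(q_t)+\tfrac12\mathbb E\|\nabla M(z_t)-D\|^2.\end{aligned}$$

By (11) and (12), the last expectation is at most

$$C\big(U^++h^2F_k+hd\big)\le B\big(U_k+\upsilon+\alpha^4F_k\big).$$

Apply (8) and integrate over $[0,h]$:

$$F_{k+1}\le(1-c_Th/2)F_k+Bh\big(U_k+\upsilon+\alpha^4F_k\big).\tag{14}$$

### C.4 Combining the recursions

Fix one $B\ge1$ for which both (13) and (14) hold. Set

$$S_k:=\max\Big\{F_k,\ \frac{8B}{c_T}U_k\Big\},\qquad S_*:=\frac{16B^2\upsilon}{\theta c_T}.$$

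For $\alpha\le\theta c_T/(16B^2)$, the two recursions give

$$F_{k+1}\le\Big(1-\frac{c_Th}4\Big)S_k+\frac{c_Th}4S_*,\qquad\frac{8B}{c_T}U_{k+1}\le\Big(1-\frac{\theta\alpha}2\Big)S_k+\frac{\theta\alpha}2S_*.$$

Since $c_Th/4\le\theta\alpha/2$, the quantity $(S_k-S_*)_+$ contracts by the factor $1-c_Th/4$ at every step. Thus

$$S_K\le S_*+e^{-c_ThK/4}S_0.$$

To bound $S_0$, note that $X(x^*)=x^*$ and $\|\Lambda(x^*)\|\le\|\nabla f(x^*)\|/\sigma_A$. The Lipschitz bounds and the initialization then give $U_0\le\Theta^CdD_0$. Since $\int p_0\log p_0<0$, smoothness of $M$ gives $F_0\le CdD_0$.

The conditions on $\alpha$ and $K$ therefore imply $S_K\le\delta d$. With $\check x:=X(z^K)$, this yields

$$\mathbb E\|x^K-\check x\|^2\le2U_K\le\delta d,\qquad\mathbb Ef(\check x)-f_*\le2\mathcal E(p_K)\le2\mathcal D+2\delta d.$$

Finally, $\|x^K-\hat x^K\|$ and $\|\hat x^K-\check x\|$ are both at most $\|x^K-\check x\|$. The restriction of $f$ to $\mathcal X$ is $L$-smooth with minimum $f_*$, so its squared gradient norm at $\check x$ is at most $2L(f(\check x)-f_*)$. Hence

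$$f(\hat x^K)-f_*\le2\big(f(\check x)-f_*\big)+L\|\hat x^K-\check x\|^2.$$

Taking expectations and using $\delta\le T$ completes the proof. ∎

## D PROOFS OF THE COROLLARIES

**Corollary 1.** In Theorem 1, take $\delta=T=c\,\varepsilon/(\bar d\log(2\bar d/\varepsilon))$, with equality in (3) and the least admissible $K$. For small $c$, both $C\bar dT\log(1/T)$ and $\delta\bar d$ are at most $\varepsilon$. ∎

**Corollary 2.** Here $AA^\top=I_m$, $P_{ii}=I_m/n$ and $\sqrt nA_{\max}=1$. ∎

**Corollary 3.** Set $z=x$, so that $M(z)\le f(x)$. The segment from $x$ to $X(z)$ is feasible. On it, $f\le f(x)$ by convexity of the proximal objective.

While $M(z)-f_*>2C_1\nu_A$, Lemma 1 supplies a node with $\Delta_i(z)>\nu_A/n$. Move $z_i$ along a segment to a minimizer of $M$ in that block. By Lemma 2, $M$ decreases until $z_i$ is within distance $R_0$ of this minimizer. From there on, $M$ exceeds its final value by at most $L_MR_0^2/2$.

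Each move lowers $M$ by more than $\nu_A/n$, so the process stops. The image of the resulting path under $X$ is feasible and continuous, and $f(X(\cdot))\le M(\cdot)$ along it. ∎

## E PROOF OF THEOREM 3

Both parts use the elementary inequality $\varphi(u)\ge(|u|-1)^2/4$.

**(a)** Put $\theta:=m/(8n)$. The points $\pm\mathbf 1$ are feasible, with $f(-\mathbf 1)=0=f_*$ and $f(\mathbf 1)=m/8$. Near $\mathbf 1$, the objective is $m/8+\frac12\|x-\mathbf 1\|^2$.

We use the following case of Dasgupta & Gupta (2003, Lemma 2.2). The squared projection of a fixed unit vector onto a uniformly random $m$-dimensional subspace of $\mathbb R^{n-1}$ is at most $m/(2(n-1))$ with probability at most

$$\exp\Big(\frac m2\Big(\frac12-\log2\Big)\Big)\le e^{-0.09m}.$$

For $|S|=k$, the component of $\mathbf 1_S$ in $\mathbf 1^\perp$ has squared norm $k(1-k/n)\ge k/2$. Our choice of $k$ gives $\binom nk\le e^{k\log(en/k)}\le e^{m/20}$. By a union bound, with probability at least $1-e^{-m/25}$,

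$$\|P\mathbf 1_S\|^2\ge\frac{mk}{4n}\qquad\text{for all }S\text{ with }|S|=k.$$

A point with $f\le m/16$ has at least $n/2$ negative coordinates. On a feasible path from $\mathbf 1$ to such a point, let $x$ be the first point with at least $k$ nonpositive coordinates. It has fewer than $k$ negative ones. Choose a set $S$ of $k$ nonpositive coordinates that contains all the negative ones, and put $s:=\mathbf 1-2\cdot\mathbf 1_S$. Since $Px=P\mathbf 1=0$,

$$f(x)\ge\tfrac14\|x-s\|^2+\theta(n-k)\ge\|P\mathbf 1_S\|^2+\theta(n-k)\ge f(\mathbf 1)+\frac{mk}{8n}.$$

**(b)** There is an $\epsilon_0>0$ such that approximating Max-Cut on cubic graphs within the factor $1-\epsilon_0$ is NP-hard (Alimonti & Kann, 2000). Given a cubic graph with $N$ vertices and $m=3N/2$ edges, consider

$$\min\ \sum_u\varphi(y_u)+\theta\sum_{\{u,v\}}w_{uv}^2\qquad\text{s.t.}\quad y_u+y_v-w_{uv}=0\ \text{ for every edge }\{u,v\}.$$

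Here $\theta$ is a small rational constant, and each scalar variable is its own node. Assumptions 1, 2 and 5 hold with constants depending only on $\theta$.

For a sign vector $s$, let $\mathrm{un}(s)$ count the uncut edges, and let $\mathrm{un}_*$ be its minimum. Choosing $y$ to be an optimal sign vector shows that $f_*\le4\theta\,\mathrm{un}_*$.

Given any feasible point, let $s$ be a sign vector of $y$, and put $t:=y-s$. Every vertex has degree three, so expanding the squares gives

$$f\ge4\theta\,\mathrm{un}(s)+\sum_u\Big(\frac{t_u^2}4-12\theta|t_u|\Big)\ge4\theta\,\mathrm{un}(s)-144\theta^2N.$$

A gap of at most $\theta^2m=\theta^2\nu_A$ therefore yields $\mathrm{un}(s)\le\mathrm{un}_*+37\theta N$. The maximum cut has at least $3N/4$ edges, so $s$ is a $(1-\epsilon_0)$-approximation when $\theta\le\epsilon_0/50$.

Adding quadratic nodes with $A_i=0$ leaves $\nu_A$ unchanged and makes $m/n$ smaller than any prescribed constant. ∎
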